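# A short proof that the honeycomb inequalities induce facets of the General Routing Problem polyhedron under the 2-connectivity condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of a theorem of Corberán and Sanchis: honeycomb inequalities are valid for the General Routing Problem polyhedron, and they are facet-inducing when their shrunk skeleton is 2-connected. Both statements are derived from one inequality on single cycles, which rests on the fact that a closed walk through $m$ nodes of a tree has length at least $2(m-1)$. The proof covers every honeycomb configuration, including those that need sequential lifting, and it also shows that the lifted coefficients are non-negative integers.

*Keywords:* General Routing Problem; Rural Postman Problem; Honeycomb inequalities; Facets of polyhedra

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph with non-negative edge costs, in which some vertices and some edges are marked as required. The *General Routing Problem* (GRP), due to Orloff [7], asks for a cheapest closed walk containing all of them. The Rural Postman Problem and the Graphical Traveling Salesman Problem (GTSP) are special cases. Corberán and Sanchis [4] introduced the honeycomb inequalities for the associated polyhedron GRP($G$) and proved that:

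(a) every honeycomb inequality is valid for GRP($G$);

(b) it is facet-inducing if the graph obtained by shrinking its skeleton is 2-connected.

Later, Letchford [5] showed how to convert facets of the GTSP polyhedron into valid inequalities for the GRP, and Corberán, Letchford and Sanchis [1] developed a cutting plane algorithm. Honeycomb facets for mixed graphs are given in Corberán, Mejía and Sanchis [2]. Related polyhedra have been studied by Corberán, Plana and Sanchis [3] and by Reinelt and Theis [9]. We are not aware of a proof of (a) and (b), in full generality, shorter than the original one.

In [4], validity is proved by modifying a whole solution until certain edges form a forest, and then counting the nodes of a partially shrunk graph built from that forest. The facet proof treats four groups of edges separately and compares three pairs of explicit solutions.

The aim of this paper is to show that it is enough to look at one cycle at a time. A honeycomb configuration divides the vertices into classes, and we prove that *a cycle meeting $k$ classes costs at least $2(k-1)$*. Adding these bounds gives (a), with no forest or partial shrinking. The cycles that attain the bound give (b), with a single step for all the edges outside the skeleton.

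Several ingredients come from [4]: replacing edges by paths of the skeleton, completing a fundamental cycle with doubled edges, and the exchange argument in step (b) of Theorem 4.2. Shrinking a configuration follows Naddef and Rinaldi [6], and sequential lifting goes back to Padberg [8]. Our contribution is the reduction to cycles. No result from these papers is assumed.

## 2. Problem definition and notation

Let $E_R$ and $V_R$ be the sets of required edges and vertices, where $V_R$ includes the ends of all the required edges. The vertex sets of the connected components of $(V_R,E_R)$ are called *R-sets*. A vertex is *R-odd* if it has odd degree in $(V,E_R)$. For $S\subseteq V$, we write $G(S)$ for the subgraph induced by $S$ and $\delta(S)$ for the set of edges with exactly one end in $S$.

A family of edges, with repetitions allowed, is identified with its vector of multiplicities. For a vector $x$ and a family $F$, we write $x(F)=\sum_{e\in F}x_e$, counting repetitions.

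As in [4], a *semitour* is a vector $x\in\mathbb Z_+^E$ such that

$$x(\delta(v))\text{ is odd if and only if } v \text{ is R-odd}\qquad \forall\, v\in V, \tag{2.1}$$

$$x(\delta(S))\geqslant 2\quad\text{whenever } S\cap V_R \text{ is a union of at least one, but not all, of the R-sets}. \tag{2.2}$$

It represents the edges that a route traverses in addition to one copy of $E_R$. The polyhedron GRP($G$) is the convex hull of the semitours.

## 3. Honeycomb inequalities

We recall the construction of [4] in a lighter notation. Let $\mathcal A$ be a partition of $V$ into $K\geqslant3$ *classes*, such that every R-set lies in one class and every class contains an R-set. Let $\mathcal B$ be a refinement of $\mathcal A$, whose members we call *parts*. A class may consist of a single part. We require:

(H.1) The number of R-odd vertices in each part is even.

(H.2) $G(B)$ is connected for each part $B$.

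(H.3) The parts of each class are connected among themselves by the required edges.

Let $(\mathcal B,\mathcal E)$ be the simple graph in which two parts are adjacent when an edge of $G$ joins them. The *skeleton* is a spanning tree $(\mathcal B,T)$ of this graph satisfying:

(H.4) Distinct parts of the same class are at distance at least 3 in $(\mathcal B,T)$.

Identifying the parts of each class turns the skeleton into a connected loopless multigraph $(\mathcal A,T_{\mathcal A})$, the *shrunk skeleton*.

A *$\mathcal B$-semitour* is a family of edges of $\mathcal E$ which has even degree at every part and which, after the same identification, forms a connected graph on all $K$ classes.

For $e\in\mathcal E$, let $P_e$ be the path of the skeleton between the ends of $e$, and let $d_e$ be its number of edges. There are three types of edges, with the following costs:

(I) If the ends of $e$ are in the same class and no other pair of nodes of $P_e$ shares a class, then $c_e=d_e-2$.

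(II) If all the nodes of $P_e$ are in different classes, then $c_e=d_e$. In particular, $c_e=1$ for $e\in T$.

(III) The other edges are lifted sequentially. Order $\mathcal E$ in any way that puts $T$ first and the edges of type (III) last. For each edge $e$ of type (III) in turn, $c_e$ is the largest value for which some $\mathcal B$-semitour with last edge $e$ costs $2(K-1)$.

Here and below, 'last' and 'earlier' refer to this order. The existence of the largest value in (III) is proved in Lemma 4.2.

An edge $f\in E$ joining two different parts has an *image* $\bar f\in\mathcal E$, and we put $c_f=c_{\bar f}$. For an edge inside a part we put $c_f=0$. The *honeycomb inequality* is

$$cx=\sum_{f\in E}c_fx_f\geqslant 2(K-1). \tag{3.1}$$

For $x\in\mathbb Z_+^E$, let $\bar x$ be the family obtained by discarding the edges inside parts and replacing the others by their images. Thus $cx$ is the cost of $\bar x$. The following routine lemma, implicit in [4], lets us pass between the two graphs.

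**Lemma 3.1.** *Let $x\in\mathbb Z_+^E$. If $x$ is a semitour, then $\bar x$ is a $\mathcal B$-semitour. Conversely, if $\bar x$ is a $\mathcal B$-semitour, then $x$ can be made a semitour by adding edges inside parts.*

**Proof.** By H.1, the number of vertices of a part $B$ that violate (2.1) has the parity of $x(\delta(B))$, which is the degree of $B$ in $\bar x$. So if $x$ is a semitour, then $\bar x$ has even degrees. It connects the classes by (2.2), applied to unions of classes.

Conversely, if $\bar x$ is a $\mathcal B$-semitour, the violating vertices of each part $B$ can be paired. Add to $x$ a path of $G(B)$ joining each pair, and two copies of every edge of $G(B)$. Now (2.1) holds, and $x$ together with $E_R$ is an even graph on $V$, which is connected by H.2, H.3 and the hypothesis on $\bar x$. Such a graph has at least two edges in every cut. The cuts in (2.2) contain no required edge, so (2.2) holds. □

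## 4. Validity and facets from cycles

Throughout this section, cycles are taken in $(\mathcal B,\mathcal E)$, and two copies of one edge count as a cycle. Let $k(C)$ be the number of classes met by a cycle $C$, and consider the inequality

$$c(C)\geqslant 2\,\big(k(C)-1\big). \tag{4.1}$$

We call $C$ *tight* if equality holds.

**Lemma 4.1.** *For any edge costs that are equal to 1 on $T$:*

(a) *a $\mathcal B$-semitour all of whose cycles satisfy* (4.1) *costs at least $2(K-1)$;*

(b) *every tight cycle can be completed with edges of $T$ to a $\mathcal B$-semitour of cost $2(K-1)$.*

**Proof.** (a) Having even degrees, the $\mathcal B$-semitour splits into cycles $C_1,\dots,C_n$. Start from the $K$ classes as isolated nodes and insert these cycles one at a time. Cycle $C_i$ lowers the number of components by at most $k(C_i)-1$, and one component remains at the end. Hence
$$\sum_i c(C_i)\geqslant 2\sum_i\big(k(C_i)-1\big)\geqslant 2(K-1).$$

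(b) Since $(\mathcal A,T_{\mathcal A})$ is connected, the $K-k(C)$ classes missed by the cycle $C$ can be attached one at a time, each by two copies of an edge of $T$. This adds $2(K-k(C))$ to the cost $2(k(C)-1)$. □

**Lemma 4.2.** *The honeycomb costs are well defined, every cycle satisfies* (4.1), *and every $e\in\mathcal E$ is the last edge of a tight cycle.*

**Proof.** (a) *Edges of types* (I) *and* (II). Let $C$ be a cycle of $m$ such edges, $j$ of them of type (I). Their costs are positive by H.4, so (4.1) is clear if $k(C)=1$. Otherwise $C$ leaves every class that it meets, each time by an edge of type (II), and so $m-j\geqslant k(C)$. The paths $P_e$, $e\in C$, form a closed walk in a tree through $m$ distinct nodes. This walk uses at least $m-1$ different edges, each at least twice. Therefore
$$c(C)=\sum_{e\in C}d_e-2j\;\geqslant\;2(m-1)-2j\;\geqslant\;2\big(k(C)-1\big).$$
Moreover, $P_e+e$ is a tight cycle with last edge $e$. For type (I) it meets $d_e$ classes and costs $2d_e-2$, and for type (II) it meets $d_e+1$ classes and costs $2d_e$.

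(b) *Edges of type* (III). Take these edges in order, assuming that the edges earlier than $e$ have well-defined costs and that their cycles satisfy (4.1). There are finitely many cycles with last edge $e$, the doubled edge $e$ among them. For each of them, (4.1) is a lower bound on $c_e$. Give $c_e$ the value of the greatest of these bounds, so that all these cycles satisfy (4.1) and one is tight. By Lemma 4.1, the minimum cost of a $\mathcal B$-semitour with last edge $e$ is then exactly $2(K-1)$. With any larger $c_e$, all of them would cost more. So this is the value prescribed in (III). □

**Theorem 4.1** (Corberán and Sanchis [4])**.** *Every honeycomb inequality* (3.1) *is valid for* GRP($G$).

**Proof.** If $x$ is a semitour, then $\bar x$ is a $\mathcal B$-semitour by Lemma 3.1. Its cost $cx$ is at least $2(K-1)$ by Lemmas 4.2 and 4.1(a). □

**Theorem 4.2** (Corberán and Sanchis [4])**.** *If $(\mathcal A,T_{\mathcal A})$ is 2-connected, then* (3.1) *induces a facet of* GRP($G$).

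**Proof.** Completing any tight cycle and applying Lemma 3.1, we get a semitour $x^0$ with $cx^0=2(K-1)$. Adding two copies of an edge with image in $T$ gives a semitour of larger cost. Hence (3.1) induces a non-empty proper face. It suffices to show that any equation $ax=\alpha$ holding on this face is a multiple of $cx=2(K-1)$, since the face then has dimension $|E|-1$.

(a) *Edges inside parts.* Adding two copies of such an edge $f$ to $x^0$ gives another point of the face, so $a_f=0$. By Lemma 3.1, it follows that

$$ax=\alpha\quad\text{for every } x\in\mathbb Z_+^E \text{ such that } \bar x \text{ is a } \mathcal B\text{-semitour of cost } 2(K-1). \tag{4.2}$$

(b) *Edges with image in $T$.* Fix a class $A$. By 2-connectivity, there is a set $F$ of $K-2$ edges of $G$ whose images form a spanning tree of $(\mathcal A,T_{\mathcal A})-A$. Let $f\in\delta(A)$ have its image in $T$. Applying (4.2) to two copies of $F\cup\{f\}$ gives $2a(F)+2a_f=\alpha$, so $a_f$ is the same for all such $f$. As $(\mathcal A,T_{\mathcal A})$ is connected, all the edges with image in $T$ have one coefficient $\sigma$, and $\alpha=2(K-1)\sigma$.

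(c) *The other edges.* Put $b=a-\sigma c$. Then $b$ vanishes on the edges in (a) and (b), and $bx=0$ for every $x$ in (4.2). Suppose that $b_f\neq0$ for some $f$, and choose $f$ with $\bar f$ as early as possible. By Lemmas 4.2 and 4.1(b), some $\mathcal B$-semitour of cost $2(K-1)$ has last edge $\bar f$. Write it as $\bar x$, choosing $f$ as the preimage of each copy of $\bar f$. Then $0=bx=b_fx_f\neq0$, a contradiction. Hence $a=\sigma c$. □

The proof of Lemma 4.2 also describes the lifted coefficients. We extend the notation $k(\cdot)$ to edges and paths.

**Corollary 4.1.** *For an edge $e$ of type* (III),
$$c_e=\max\Big\{k(e)-1,\ \max_P\big[\,2(k(P)-1)-c(P)\big]\Big\},$$
*where $P$ ranges over the paths of $(\mathcal B,\mathcal E)$ that join the ends of $e$ and use only earlier edges. In particular, all the honeycomb coefficients are non-negative integers.*

**Proof.** These are the lower bounds that (4.1) imposes through the doubled edge $e$ and through the cycles $P+e$. The first is 0 or 1, and the others are integers by induction along the order. □

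## 5. Conclusions

We have obtained the validity and facet theorems of [4], under their original hypotheses and on the original graph $G$, from the cycle inequality (4.1). The three types of coefficients obey one rule: each edge receives the least cost for which the cycles having it as last edge satisfy (4.1). For types (I) and (II), the fundamental cycle $P_e+e$ already determines this cost, which explains why these coefficients do not depend on the order. The 2-connectivity of the shrunk skeleton is used only once, to show that the edges of the skeleton have a common coefficient.
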